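# Temporal Message Passing Is Optimal for Sublogarithmic Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Weisfeiler-Leman tests describe what global and local temporal message passing can distinguish. They do not say whether another design could do better with equally little memory. We show that no design can while memory per node is sublogarithmic. Consider any deterministic algorithm that scans the snapshots of an $n$-node temporal graph a bounded number of times, keeps $o(n\log n)$ bits, and computes an isomorphism invariant of each node within its connected component. If it never returns to an earlier snapshot, it is at most as expressive as global message passing. If it may return, it is at most as expressive as local message passing. When node colours change over time, both statements refer to message passing on colour histories. Both bounds are attained with $O(n)$ bits, and the threshold $n\log n$ is tight. The results follow from an exact characterisation for every order of reading the snapshots, which also covers link prediction. For static graphs, it says that $p$ passes are exactly as expressive as $p$ rounds of colour refinement.

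## Introduction

Message-passing graph neural networks distinguish exactly the nodes that the 1-dimensional Weisfeiler-Leman test (1-WL) distinguishes (Morris et al. 2019; Xu et al. 2019). Their temporal versions (MP-TGNNs), such as TGAT (Xu et al. 2020) and TGN (Rossi et al. 2020), process graphs that change over time.

Wałęga and Rawson (2025) identified two mechanisms behind these models. In the *global* one, a past interaction contributes the embedding that the neighbour had at the time of the interaction. In the *local* one, it contributes the neighbour's present embedding. They characterised each mechanism by a WL test. They then proved that the two are incomparable in general, and that the local one is strictly stronger when node colours are constant.

Results of this kind concern a fixed form of update equation. A designer may abandon that form and use node indices, hash tables, shared sketches, or updates that rewrite the whole memory after each edge. This leaves basic questions open. Are the WL bounds a feature of message passing, or of every model with comparably small memory? Is there a better mechanism than these two? Which resource accounts for the advantage of the local one?

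**Contributions.** We consider arbitrary deterministic algorithms that read snapshots edge by edge and compute invariants.

- For every order of reading the snapshots, we prove that algorithms with $o(\log n)$ bits per node have exactly the distinguishing power of colour refinement performed in that order (Theorems 5 and 6). Their answers about pairs of nodes depend only on the colours of the two nodes.
- We deduce that global and local message passing are the optimal mechanisms for two kinds of access to the past (Theorems 9 and 10), as shown in Table 1.
- We obtain a characterisation of each round of static 1-WL that makes no reference to an architecture (Corollary 11).
- We show that the threshold is tight. On graphs of bounded degree with finitely many colours, the memory needed for an invariant is either $O(n)$ or $\Theta(n\log n)$, and the WL test decides which (Theorem 12).

| Access to the input | Distinguishing power with $o(n\log n)$ bits |
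|---|---|
| never return to an earlier snapshot | global MP-TGNNs |
| return to earlier snapshots | local MP-TGNNs |
| $p$ passes over a static graph | $p$ rounds of 1-WL |

*Table 1: Power of algorithms making a bounded number of scans. Time-varying colours are given to the MP-TGNNs as colour histories.*

## Background

**Temporal graphs.** We write $[n]=\{1,\dots,n\}$ and take logarithms to base 2. Fix time points $t_1<\dots<t_m$. A *temporal graph* $TG$ has a finite node set $V$ and, for each $i\in[m]$, a *snapshot* $(V,E_i,c_i)$ at time $t_i$. A snapshot is a simple undirected graph with a node colouring $c_i$. We write $\mathcal N_i(v)$ for the neighbours of $v$ in $E_i$.

A *timestamped edge* is a pair $(i,e)$ with $e\in E_i$. Components, distances and cycles refer to the multigraph of all timestamped edges, in which two parallel edges form a cycle of length 2. An *isomorphism* is a single bijection of nodes that preserves every $E_i$ and $c_i$.

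The graph is *colour-persistent* if $c_1=\dots=c_m$. Its *history graph* $\overline{TG}$ has the same edges, and colours $v$ at time $t_i$ by $(c_1(v),\dots,c_i(v))$.

We compare nodes at the last time point $t_m$. Any two timestamped nodes of colour-persistent graphs can be put in this position by dropping later snapshots, shifting time and inserting edgeless snapshots.

**Temporal message passing.** An MP-TGNN starts from $\mathbf h^{(0)}_v(t_i)=c_i(v)$ and computes

$$\mathbf h_v^{(\ell)}(t_i)=\mathsf{COM}^{(\ell)}\Big(\mathbf h_v^{(\ell-1)}(t_i),\ \mathsf{AGG}^{(\ell)}\{\!\{(\star,g(t_i-t_h)) \mid h\le i,\ u\in\mathcal N_h(v)\}\!\}\Big).$$

Here $\mathsf{COM}$, $\mathsf{AGG}$ and $g$ are arbitrary functions. The model is *global* if $\star=\mathbf h_u^{(\ell-1)}(t_h)$ and *local* if $\star=\mathbf h_u^{(\ell-1)}(t_i)$.

**Weisfeiler-Leman tests.** On a fixed time domain, the tests of Wałęga and Rawson take the following form. Let $\gamma_i^0=c_i$ and $\lambda^0=c_m$, and put

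$$\gamma_i^{\ell}(v)=\Big(\gamma_i^{\ell-1}(v),\ \big(\{\!\{\gamma_h^{\ell-1}(u)\mid u\in\mathcal N_h(v)\}\!\}\big)_{h\le i}\Big),$$

$$\lambda^{\ell}(v)=\Big(\lambda^{\ell-1}(v),\ \big(\{\!\{\lambda^{\ell-1}(u)\mid u\in\mathcal N_h(v)\}\!\}\big)_{h\le m}\Big).$$

**Fact 1** (Wałęga and Rawson 2025). *Some global MP-TGNN gives different embeddings to $(v,t_m)$ and $(v',t_m)$ if and only if $\gamma_m^\ell(v)\ne\gamma_m^\ell(v')$ for some $\ell$. The same holds for local MP-TGNNs and $\lambda^\ell$.*

**Invariants.** The only requirement that we place on the function computed by a model is the following.

**Definition 2.** An *invariant* of arity $r\ge1$ assigns a value $F(TG,v_1,\dots,v_r)$ to every temporal graph and tuple of distinct nodes. The value is unchanged by isomorphisms, and by deleting a component that contains none of the $v_i$. A *node invariant* is an invariant of arity 1.

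The embedding computed by any MP-TGNN is a node invariant. So are the size of a node's component and the number of temporal cycles through it. The number of common neighbours is an invariant of arity 2. An invariant need not be determined by a bounded neighbourhood, or even be computable.

## Related Work

The expressiveness of temporal architectures has been studied through WL tests (Souza et al. 2022; Wałęga and Rawson 2025; Heeg et al. 2025), direct comparison (Gao and Ribeiro 2022), and product logics (Sälzer, Wałęga, and Lange 2025). Loukas (2020) used distributed lower bounds to limit the depth and width of static networks on particular tasks. All these results start from a given form of architecture.

Lower bounds of order $n\log n$ are known for individual problems, such as connectivity and bipartiteness, in communication complexity (Hajnal, Maass, and Turán 1988) and in streaming (Sun and Woodruff 2015). Bounds that depend on the number of rounds are known for pointer chasing (Nisan and Wigderson 1993) and breadth-first search (Feigenbaum et al. 2008). Shih et al. (2026) classify the streaming complexity of finding fixed subgraphs. To our knowledge, no earlier result covers all invariants and identifies the boundary with 1-WL. The closest in spirit is the reduction of turnstile streaming algorithms to linear sketches by Li, Nguyen, and Woodruff (2014).

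Our proof draws on several earlier ideas. Invariance under lifts is the classical limitation of anonymous networks (Angluin 1980). Ramsey arguments can reduce or remove the dependence of constant-time distributed algorithms on identifiers (Naor and Stockmeyer 1995; Göös, Hirvonen, and Suomela 2013). There, locality is part of the model, whereas we have to derive it.

The nearest predecessor of Theorem 8 is the argument of Fischer et al. (2018), following Abboud et al. (2017). It splices triangles into a hexagon using the theorem of Erdős (1964) on partite hypergraphs. We need a version in which linearly many copies share one memory. That version, Lemma 13, is related to Cibulka's (2013) bound on reverse-free sets of permutations, and its counting step follows the style of Kleitman and Winston (1982). Lemma 16 uses the round-by-round entropy accounting familiar from pointer chasing.

## Weisfeiler-Leman Characterisation of Bounded Memory

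We first define a class of models that is restricted only in its memory and in its access to the edges.

**Definition 3.** A *schedule* is a nonempty sequence $\sigma=(s_1,\dots,s_R)$ over $[m]$. It is *forward* if $s_1\le\dots\le s_R$. A *$\sigma$-reader with memory $S$* works as follows.

- Its input is a temporal graph on the nodes $[n]$, with each $E_i$ given as a list. Its state is a string of $S(n)$ bits, whose initial value depends only on $n$.
- For $j=1,\dots,R$ it scans the list of $E_{s_j}$. It updates its state at the start of the scan and at each edge. The new state is an arbitrary function of $n$, $j$, the old state, the current edge if there is one, and the colourings $c_{s_1},\dots,c_{s_j}$.
- Afterwards it answers a query tuple by an arbitrary function of $n$, the tuple, the final state and the colourings seen.

The reader *computes* $F$ if its answers are correct for all inputs, list orders and tuples. It is *sublogarithmic* if $\liminf_{n\to\infty}S(n)/(n\log n)=0$.

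A reader sees node indices and has unlimited computation time. A reader that is not sublogarithmic uses $\Omega(n\log n)$ bits. A model with a fixed number of finite-precision registers per node is sublogarithmic however those registers interact.

Each schedule has its own colour refinement, which uses one snapshot per round.

**Definition 4.** Let $\chi_0$ be constant. For $j\in[R]$ put

$$\chi_j^-(v)=\big(\chi_{j-1}(v),c_{s_j}(v)\big),\qquad \chi_j(v)=\big(\chi_j^-(v),\{\!\{\chi_j^-(u)\mid u\in\mathcal N_{s_j}(v)\}\!\}\big).$$

We write $\chi^\sigma$ for $\chi_R$.

Our main result is that no sublogarithmic reader improves on this procedure. Full proofs of all theorems are in the appendix.

**Theorem 5.** *Let an invariant $F$ of arity $r$ be computed by a sublogarithmic $\sigma$-reader. For any temporal graphs $TG$ and $TG'$ with tuples of distinct nodes $v_1,\dots,v_r$ and $v_1',\dots,v_r'$:*

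- *if $\chi^\sigma(v_i)=\chi^\sigma(v_i')$ for all $i\in[r]$,*
- *then $F(TG,v_1,\dots,v_r)=F(TG',v_1',\dots,v_r')$.*

*Proof sketch.* The main case is $r=1$. By Theorem 8 below, we may assume that neither graph has short cycles. The nodes that influence $\chi^\sigma(v)$ then form a tree, which is the same in both graphs.

We build an input with $N$ copies of this tree, wired by independent random permutations. A random vector $\mathbf x\in\{0,1\}^N$ decides which copies continue as in $TG$ and which as in $TG'$. If $F$ separates the two nodes, the final state determines $\mathbf x$.

For a suitable list order, the information about $\mathbf x$ reaches each edge of the tree only after its last useful scan. An entropy inequality shows that the reader can then learn only $o(N)$ bits about $\mathbf x$, unless it stores $\Omega(N\log N)$ bits. ∎

For link prediction, the case $r=2$ says that a sublogarithmic reader cannot improve on decoding two separately computed node colours. The bound of Theorem 5 is attained with constant memory per node.

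**Theorem 6.** *If $\chi^\sigma(v)\ne\chi^\sigma(v')$, then $v$ and $v'$ are separated by a node invariant that a $\sigma$-reader computes with memory $O(n)$.*

*Proof sketch.* Run the refinement, and replace every colour that does not occur in the graph of $v$ by one dummy value. ∎

## Temporal Lifts

The first step towards Theorem 5 is to show that a sublogarithmic reader cannot use node indices to detect cycles. This step does not depend on the order of the scans.

**Definition 7.** A *$q$-lift* of $TG$ has the nodes $V\times[q]$, where $(u,a)$ has the same colours as $u$. Each timestamped edge $(i,\{u,w\})$ is replaced by a perfect matching between $\{u\}\times[q]$ and $\{w\}\times[q]$ in snapshot $i$.

For example, a hexagon and a pair of triangles are both 2-lifts of a triangle.

**Theorem 8.** *Let an invariant $F$ be computed by a sublogarithmic reader, and let $\widetilde{TG}$ be a $q$-lift of $TG$. For all distinct nodes $v_1,\dots,v_r$ and all $a_1,\dots,a_r\in[q]$,*

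$$F\big(\widetilde{TG},(v_1,a_1),\dots,(v_r,a_r)\big)=F(TG,v_1,\dots,v_r).$$

*Proof sketch.* Consider all ways of arranging $V\times[N]$ into $N$ copies of $TG$. A large family of these inputs leads to the same memory states at certain checkpoints. We find $q$ nodes above each $u\in V$ such that every way of grouping them into copies occurs within this family. Cutting and pasting lists from the family then creates $\widetilde{TG}$ without changing the final state. ∎

## Relative Expressiveness of Reading Schedules

We now identify the schedules that correspond to the two mechanisms. Let $v$ and $v'$ be nodes of $TG$ and $TG'$.

**Theorem 9.** *The following are equivalent:*

- *$v$ and $v'$ are separated by a node invariant computed by a sublogarithmic reader with a forward schedule;*
- *the same holds with memory $O(n)$;*
- *some global MP-TGNN distinguishes $(v,t_m)$ in $\overline{TG}$ from $(v',t_m)$ in $\overline{TG'}$.*

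*If both graphs are colour-persistent, they may be used in place of their history graphs.*

**Theorem 10.** *Theorem 9 remains true with arbitrary schedules in place of forward ones, and local MP-TGNNs in place of global ones.*

*Proof sketch.* By Theorems 5 and 6, it suffices to compare refinements. The global test subsumes every forward schedule, and is recovered by scanning each snapshot several times before moving on. The local test subsumes every schedule, and is recovered by scanning the whole history several times. ∎

Both theorems also cover readers that choose at most $R$ scans adaptively. Such a reader can be simulated under the schedule $(1,\dots,m)^R$ by ignoring unwanted scans, where the exponent denotes repetition. If it never goes back, the forward schedule $1^R2^R\cdots m^R$ suffices.

Every forward schedule is a schedule. This explains the inclusion of global in local expressive power that Wałęga and Rawson proved for colour-persistent graphs. It also shows that the incomparability on general graphs disappears once nodes keep their own colour histories.

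Their separating example illustrates the value of rereading. Let $TG$ have the edge $\{a,b\}$ at $t_1$ and $\{b,c\}$ at $t_2$, and let $TG'$ have only the first edge. Two bits per node separate the two copies of $a$ under the schedule $(2,1)$. Under a forward schedule, *every* invariant that separates them needs $\Omega(n\log n)$ bits, whatever its values on other graphs.

For $m=1$, Theorems 5 and 6 give the following.

**Corollary 11.** *For every $p\ge1$, two nodes of static graphs are separated by a node invariant computable deterministically in $p$ passes with $o(n\log n)$ bits if and only if $p$ rounds of 1-WL separate them.*

## The Memory Threshold

On graphs of bounded degree, the characterisation gives a gap in the possible amounts of memory.

**Theorem 12.** *Restrict the inputs to a fixed finite set of colours and a fixed maximum degree. Let $F$ be an invariant on these inputs that some $\sigma$-reader computes. If $F$ is a function of the colours $\chi^\sigma$ of its arguments, then memory $O(n)$ suffices. Otherwise the optimal memory is $\Theta(n\log n)$.*

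*Proof sketch.* The refinement has finitely many values on these inputs, and an entire input fits into $O(n\log n)$ bits. The graphs used to prove Theorem 5 stay within the class. ∎

Three examples show that the hypotheses of Theorem 5 are needed.

**Memory.** Union-find computes the size of each node's component under the schedule $(1,\dots,m)$ with $O(n\log n)$ bits. This invariant separates a triangle from a hexagon, which no refinement does.

**Dependence on components.** A reader with $O(\log n)$ bits can store up to six edges and report whether the whole input has exactly the edges of a triangle. This function respects isomorphisms and separates the same two graphs, but it changes when another component is added.

**Determinism.** Let $F(TG,v)=1$ if $\mathcal N_1(v)$ and $\mathcal N_2(v)$ are the same singleton, and $0$ otherwise. This invariant separates a repeated edge from its connected 2-lift. A randomised reader can store degrees truncated at 2, together with pairwise independent two-bit hashes of neighbours. It uses $O(n)$ bits and errs at each node with probability at most $1/4$.

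## Conclusions

Global and local temporal message passing have the full distinguishing power of deterministic computation with sublogarithmic memory per node. Once colour histories are available, the difference between them is the ability to reread the past. A reader that computes a more discriminating invariant exactly must use memory of the order needed to store a node identifier at every node.

The bounds are asymptotic, and their constants depend on the pair of graphs being separated. The hard inputs contain many simultaneous edges. We leave open the corresponding characterisation for inputs in which all edges have distinct timestamps.

# Appendix

## Proof Details for Temporal Lifts

Let $V$ be a set of size $k\ge1$. A *column* is an element of $[N]^V$. A *packing* is a set of $N$ columns, any two of which differ in every coordinate. There are $(N!)^{k-1}$ packings.

**Lemma 13.** *Fix $k$ and $q$, put $\varepsilon=1/(8q^k)$, and let $N$ be sufficiently large. Let $\mathcal S$ be a family of at least $(N!)^{k-1}N^{-\varepsilon N}$ packings. Then there is an array $z:V\times[q]\to[N]$ with the following property. For every choice of permutations $(\alpha_u)_{u\in V}$ of $[q]$, the $q$ columns*

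$$\big(z(u,\alpha_u(a))\big)_{u\in V},\qquad a\in[q],\tag{1}$$

*are distinct and belong to a common member of $\mathcal S$.*

*Proof.* Call a sequence of columns *valid* if its entries are distinct and belong to a common member of $\mathcal S$. Validity is preserved by reordering and by deleting entries. The number of valid sequences of length $N$ is

$$N!\,|\mathcal S|\ \ge\ e^{-kN}N^{(k-\varepsilon)N}.\tag{2}$$

For a valid sequence $\rho$ and $1\le j<q$, let $p_j(\rho)$ be the fraction of all $j$-tuples of columns whose concatenation with $\rho$ is valid. Extending $\rho$ cannot increase $p_j$. Put $\Phi(\rho)=\sum_{1\le j<q}p_j(\rho)\in[0,q]$ and

$$Y(\rho)=\{y\mid \rho y\text{ is valid and }\Phi(\rho)-\Phi(\rho y)\le N^{-1/2}\}.$$

**Step 1.** We show that some valid $\rho$ has $|Y(\rho)|\ge N^{k-2\varepsilon}$.

Suppose not. In a valid sequence of length $N$, call an entry exceptional if it lies outside the set $Y$ of the preceding prefix. Each exceptional entry lowers $\Phi$ by more than $N^{-1/2}$, so there are at most $q\sqrt N$ of them. Choose their positions first, and then all entries from left to right. This bounds the number of valid sequences of length $N$ by

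$$2^N\,N^{kq\sqrt N}\,N^{(k-2\varepsilon)N},$$

which contradicts (2) for large $N$. Fix such a $\rho$ and write $Y=Y(\rho)$.

**Step 2.** We show that a uniformly random $q$-tuple of columns both lies in $Y^q$ and is invalid with probability at most $qN^{-1/2}$.

Let $(y_1,\dots,y_q)$ be such a tuple. Then $\rho y_1$ is valid and $\rho y_1\cdots y_q$ is not. Hence, for some $1\le j<q$, the sequence $\rho y_1\cdots y_j$ is valid and $\rho y_{j+1}y_1\cdots y_j$ is not. For fixed $j$ and $y_{j+1}\in Y$, this happens for a fraction $p_j(\rho)-p_j(\rho y_{j+1})\le N^{-1/2}$ of all $(y_1,\dots,y_j)$. Summing over $j$ gives the bound.

**Step 3.** Choose the entries of $z$ independently and uniformly. Let $A$ be the event that all $q^k$ columns $(z(u,a_u))_{u\in V}$, for $(a_u)\in[q]^V$, lie in $Y$.

To bound $\Pr[A]$, enumerate $V$. Let $P_i$ be the probability of the same event when $a_u$ ranges over $[q]$ for the first $i$ elements of $V$ and equals 1 for the others. Then $P_0=|Y|/N^k$. Given all entries outside row $i$, the $q$ entries of row $i$ are independent and must each satisfy the same condition. Jensen's inequality therefore gives $P_i\ge P_{i-1}^q$. Consequently,

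$$\Pr[A]=P_k\ge N^{-2\varepsilon q^k}=N^{-1/4}.$$

For each fixed $(\alpha_u)$, the columns (1) form a uniformly random $q$-tuple, which lies in $Y^q$ if $A$ holds. By Step 2, the probability that $A$ holds and one of these tuples is invalid is at most $(q!)^kqN^{-1/2}$. For large $N$ this is less than $\Pr[A]$, so the required array exists. ∎

**Proof of Theorem 8.** Let $k=|V|$ and $N=\lfloor n/k\rfloor$. Identify $V\times[N]$ with a subset of $[n]$, and give $(u,i)$ the colours of $u$. The remaining nodes are isolated and have a fixed colour. All inputs in this proof have these same colourings.

A column $y$ defines a copy of $TG$ on the nodes $(u,y_u)$. For a packing $\beta$, let $I(\beta)$ be the union of its $N$ copies. Each timestamped edge $f$ of $TG$, with ends $u$ and $w$, gives a perfect matching between $\{u\}\times[N]$ and $\{w\}\times[N]$. We list this matching lexicographically and call it the *$f$-block*. Each snapshot is listed block by block, in an order that does not depend on $\beta$.

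The *trace* of an input records the state after every block in every scan. It determines the final state, and has at most $bS(n)$ bits for a constant $b$ depending on $TG$ and the schedule. Since the reader is sublogarithmic, there are arbitrarily large $n$ with $bS(n)\le\varepsilon N\log N$. For such an $n$, at least $(N!)^{k-1}N^{-\varepsilon N}$ packings have the same trace. Let $\mathcal S$ be this family, and take $z$ from Lemma 13. Each map $z(u,\cdot)$ is injective, because distinct columns of a packing differ in every coordinate.

Suppose that $\widetilde{TG}$ replaces $f$ by the matching that joins $(u,a)$ to $(w,\alpha(a))$. Apply the property of $z$ with $\alpha_w=\alpha$ and all other permutations equal to the identity. We obtain $\beta_f\in\mathcal S$ whose $f$-block joins $(u,z(u,a))$ to $(w,z(w,\alpha(a)))$ for every $a$.

Let $I^*$ be the input that takes its $f$-block from $I(\beta_f)$, for each $f$. By induction over the blocks scanned, $I^*$ has the common trace of $\mathcal S$. Indeed, the reader enters each $f$-block in the same state as on $I(\beta_f)$, reads the same edges, and so leaves in the same state. Since all blocks are matchings, the nodes $(u,z(u,a))$ form a union of components of $I^*$ that is isomorphic to $\widetilde{TG}$.

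Now query the tuple $\big((v_i,z(v_i,a_i))\big)_{i\in[r]}$. On $I^*$, the answer is the left-hand side of the claimed equality. The $v_i$ are distinct, so Lemma 13 also gives $\beta\in\mathcal S$ in which all queried nodes lie in one copy of $TG$. On $I(\beta)$, the answer is the right-hand side. The two inputs have the same final state and colourings, so the answers agree. ∎

We also need the following standard fact.

**Lemma 14.** *For every $g$, each temporal graph has a lift with no cycle of length at most $g$.*

*Proof.* Let $E$ be the set of timestamped edges. Form the lift on $V\times\mathbb Z_2^E$ in which crossing an edge above $f$ flips coordinate $f$. A cycle of this lift projects to a closed non-backtracking walk that uses each edge an even number of times. The edges used contain a cycle, so the walk is at least twice as long as a shortest cycle of the original graph. A lift of a lift is a lift, and we can repeat the construction. ∎

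## Proof Details for the Weisfeiler-Leman Characterisation

We write $H$ for Shannon entropy, and regard $\mathbf x\in\{0,1\}^N$ as a function on $[N]$. The next inequality needs no independence assumption.

**Lemma 15.** *Let $\mathbf x\in\{0,1\}^N$ and a permutation $\pi$ of $[N]$ be jointly distributed. For every integer $\ell\ge1$,*

$$H(\mathbf x,\mathbf x\circ\pi)\ \ge\ 2H(\mathbf x\mid\pi)-\frac{\log N!-H(\pi)+2^\ell\log(N+1)}{\ell}.$$

*Proof.* Draw $\pi$, and then draw $\mathbf x_1,\dots,\mathbf x_\ell$ independently from the conditional law of $\mathbf x$ given $\pi$. View $X=(\mathbf x_1,\dots,\mathbf x_\ell)$ as a word of length $N$ over the alphabet $\{0,1\}^\ell$. Let $M(X)$ be the number of its distinct rearrangements.

There are at most $(N+1)^{2^\ell}$ possible vectors of letter counts. Hence

$$\ell H(\mathbf x\mid\pi)=H(X\mid\pi)\le H(X)\le 2^\ell\log(N+1)+\mathbb E\log M(X).$$

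Given $X$ and $X\circ\pi$, at most $N!/M(X)$ permutations are possible. Therefore

$$H(\pi\mid X,X\circ\pi)\le\log N!-\mathbb E\log M(X)\le\log N!-\ell H(\mathbf x\mid\pi)+2^\ell\log(N+1).$$

Subadditivity and the chain rule give

$$\ell H(\mathbf x,\mathbf x\circ\pi)\ge H(X,X\circ\pi)=H(\pi)+\ell H(\mathbf x\mid\pi)-H(\pi\mid X,X\circ\pi).$$

Substitute the previous bound and divide by $\ell$. ∎

**A game on a tree.** Let $K$ be a tree with $k$ vertices and root $v$, and let $p(w)$ be the parent of $w\ne v$. Draw $\mathbf x_v\in\{0,1\}^N$ and permutations $\pi_w$ of $[N]$, for $w\ne v$, uniformly and independently. Define $\mathbf x_w=\mathbf x_{p(w)}\circ\pi_w$.

A public board initially shows the number of zeros of $\mathbf x_v$, and all vertices are *hidden*. A fixed sequence of steps follows, each of one of two kinds.

- **Reveal.** A leaf $w\ne v$ of the hidden subtree ceases to be hidden, and $\mathbf x_w$ is written on the board.
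- **Speak.** A message of prescribed length is written on the board. It is a function of the board and of at most one permutation $\pi_w$. The vertices $w$ and $p(w)$ must be both hidden or both revealed.

At the end, only $v$ is hidden.

**Lemma 16.** *If the final board determines $\mathbf x_v$, then the total length $B$ of the messages is $\Omega(N\log N)$, with a constant depending only on $k$.*

*Proof.* At any moment, let $W$ be the board and $C$ the hidden subtree, and let $\pi_C=(\pi_w)_{w\in C\setminus\{v\}}$. Define

$$\delta=N-H(\mathbf x_v\mid W,\pi_C).$$

Given $\pi_C$, the vectors $\mathbf x_u$ with $u\in C$ determine one another, so any of them may replace $\mathbf x_v$ in this definition. Initially $\delta\le\log(N+1)$, and finally $\delta=N$. At all times $H(W)\le B+kN$.

**Speaking does not change $\delta$.** This is immediate if the message is a function of $W$ and $\pi_C$. Otherwise it uses $\pi_w$, where $w$ and $p(w)$ are both revealed.

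Condition on all the vectors $\mathbf x_u$. The permutations are then independent, and $\pi_u$ is uniform on $\Pi_u=\{\pi\mid\mathbf x_u=\mathbf x_{p(u)}\circ\pi\}$. Condition further on a value of $W$. This restricts each $\pi_u$ separately to the set $Q_u$ of permutations that produce the recorded messages from the preceding parts of the board. The set $Q_u$ depends only on $W$. So the permutations remain independent, and $\pi_u$ is uniform on $\Pi_u\cap Q_u$.

Both $\mathbf x_w$ and $\mathbf x_{p(w)}$ are on the board, so $\Pi_w\cap Q_w$ depends only on $W$. Hence $\pi_w$ is independent of $(\mathbf x_v,\pi_C)$ given $W$, and the message leaves $\delta$ unchanged.

**Revealing at most doubles $\delta$, up to an additive term.** Put

$$\ell=\left\lfloor\tfrac12\log N\right\rfloor,\qquad \eta=\frac{B+kN+\sqrt N\log(N+1)}{\ell}.$$

Let $w$ be the leaf to be revealed, let $p=p(w)$, and let $Z=(W,\pi_{C\setminus\{w\}})$, where $W$ is the board before the step. Then $H(\mathbf x_p\mid Z,\pi_w)=N-\delta$. The permutations were drawn independently, so

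$$H(\pi_w\mid Z)\ge\log N!-H(W)\ge\log N!-B-kN.$$

Apply Lemma 15 to $(\mathbf x_p,\pi_w)$ conditioned on each value of $Z$, and average. We obtain

$$H(\mathbf x_p,\mathbf x_w\mid Z)\ge2(N-\delta)-\eta.$$

Since $H(\mathbf x_w\mid Z)\le N$, it follows that $H(\mathbf x_p\mid Z,\mathbf x_w)\ge N-2\delta-\eta$. The new value of $\delta$ is therefore at most $2\delta+\eta$.

There are $k-1$ reveals, so $N\le2^k(\log(N+1)+\eta)$. For large $N$ this gives $B=\Omega(N\log N)$. ∎

We now locate the tree on which the game is played. Given $\sigma$ and a node $v$ of $TG$, define

$$C_R=\{v\},\qquad C_{j-1}=C_j\cup\bigcup_{u\in C_j}\mathcal N_{s_j}(u)\quad(j=R,\dots,1).$$

Define $C_j'$ in the same way for a node $v'$ of $TG'$.

**Lemma 17.** *Suppose that $\chi^\sigma(v)=\chi^\sigma(v')$ and that neither graph has a cycle of length at most $2R+1$. Then every $C_j$ induces a tree, and the nodes of $C_{j-1}\setminus C_j$ are leaves of the tree on $C_{j-1}$. Moreover, there is a bijection $\varphi:C_0\to C_0'$ such that:*

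- *$\varphi$ preserves edges and non-edges in every snapshot;*
- *$\varphi(C_j)=C_j'$ for all $j$;*
- *$c_{s_j}(u)=c'_{s_j}(\varphi(u))$ for all $j\in[R]$ and $u\in C_{j-1}$.*

*Proof.* The ball of radius $R$ around $v$ induces a tree, and each $C_j$ is a connected subset of it. Each node of $C_{j-1}\setminus C_j$ has an edge to $C_j$. Any further edge from it within $C_{j-1}$ would close a cycle, so it is a leaf. The same holds in $TG'$.

We define $\varphi$ on $C_j$ for $j=R,\dots,0$, maintaining that it preserves edges, non-edges and $\chi_j$. Start with $\varphi(v)=v'$.

Suppose that $\varphi$ is defined on $C_j$ with $j\ge1$, and let $u\in C_j$. The multisets of $\chi_j^-$-values on $\mathcal N_{s_j}(u)$ and on $\mathcal N_{s_j}(\varphi(u))$ agree. The neighbours inside $C_j$ and $C_j'$ are already matched by $\varphi$, with equal $\chi_j^-$-values. So the remaining neighbours can also be matched with equal $\chi_j^-$-values. Do this for every $u\in C_j$.

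The new nodes are leaves, so the extension is a well-defined bijection $C_{j-1}\to C'_{j-1}$ that preserves edges and non-edges. It preserves $\chi_j^-=(\chi_{j-1},c_{s_j})$ on all of $C_{j-1}$. This continues the induction and proves the statement about colours. ∎

**Proof of Theorem 5.** We first treat $r=1$. Suppose towards a contradiction that $\chi^\sigma(v)=\chi^\sigma(v')$ and $F(TG,v)\ne F(TG',v')$.

Passing to a lift preserves $F$ by Theorem 8, and preserves every $\chi_j$ by induction on $j$. By Lemma 14, we may therefore assume that the hypotheses of Lemma 17 hold. Identify $C_0$ with $C_0'$ through $\varphi$, and keep the other nodes of $V$ and $V'$ disjoint. Let $K$ be the common tree on $C_0$, rooted at $v$, and draw the variables of the game on $K$.

**Step 1: the input.** Let $N=\lfloor n/|V\cup V'|\rfloor$, and identify $(V\cup V')\times[N]$ with a subset of $[n]$. Let $a$ be the number of zeros of $\mathbf x_v$. For $u\in C_0$, put

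$$X_u=\{(u,i)\mid\mathbf x_u(i)=0\},\qquad X_u'=\{(u,i)\mid\mathbf x_u(i)=1\}.$$

For $u\in V\setminus C_0$, put $X_u=\{u\}\times[a]$. For $u\in V'\setminus C_0$, put $X_u'=\{u\}\times[N-a]$. Nodes of $X_u$ receive the colours of $u$ in $TG$, and nodes of $X_u'$ receive its colours in $TG'$. All other nodes are isolated and have a fixed colour.

Each timestamped edge contributes one block, listed lexicographically, to its own snapshot.

- An edge $\{w,p(w)\}$ of $K$ contributes the edges joining $(w,i)$ to $(p(w),\pi_w(i))$, for $i\in[N]$. These match $X_w$ with $X_{p(w)}$, and $X_w'$ with $X'_{p(w)}$.
- Any other edge $\{u,w\}$ of $TG$ contributes the order-preserving matching between $X_u$ and $X_w$.
- Any other edge $\{u,w\}$ of $TG'$ contributes the order-preserving matching between $X_u'$ and $X_w'$.

The input is a disjoint union of an $a$-lift of $TG$, an $(N-a)$-lift of $TG'$, and isolated nodes, where a 0-lift is empty. By Theorem 8, the answer at $(v,i)$ is $F(TG,v)$ if $\mathbf x_v(i)=0$, and $F(TG',v')$ otherwise. So the answers determine $\mathbf x_v$.

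**Step 2: the list order.** Give each block the largest $j$ for which its underlying edge has an end in $C_j$, or $-1$ if there is none. List the blocks of each snapshot in non-increasing order of this number, breaking ties in a fixed way. The sets $C_j$ are nested. Hence, for every $j$, the blocks whose edges meet $C_j$ form a prefix of the list.

**Step 3: the simulation.** We run the reader within the game, writing its state on the board after each start-of-scan update and after each block. We maintain that the hidden subtree before scan $j$ is $C_{j-1}$.

At that moment, the board determines the colourings $c_{s_1},\dots,c_{s_j}$ of the input. For $u\notin C_{j-1}$, the sets $X_u$ and $X_u'$ are known from the board. For $u\in C_{j-1}$ and $i\le j$, we have $u\in C_{i-1}$, so by Lemma 17 all nodes above $u$ have the same colour in snapshot $s_i$. In particular, the start-of-scan update is a function of the board.

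The scan begins with the blocks whose edges meet $C_j$. By the definition of $C_{j-1}$, these edges have both ends in $C_{j-1}$. They are thus edges of $K$ with both ends hidden. The state after such a block is a function of the board and of the block's permutation, so it is a legal message.

Next, reveal the leaves in $C_{j-1}\setminus C_j$. The remaining blocks of the scan come from edges with no end in $C_j$. If such an edge belongs to $K$, both its ends are revealed. Otherwise its block is determined by the board. In both cases, the state after the block is a legal message.

After scan $R$, only $v$ is hidden. The board determines the final state and the colourings seen, hence all answers, and hence $\mathbf x_v$. The number of messages does not depend on $n$, and each has $S(n)$ bits. Lemma 16 gives $S(n)=\Omega(n\log n)$, which is a contradiction.

**Step 4: higher arity.** The union of $r$ disjoint copies of $TG$ is an $r$-lift of $TG$. By Theorem 8, the value of $F$ is unchanged if we pass to this union and take $v_i$ from the $i$th copy. The same holds for $TG'$. It therefore suffices to show that replacing the $i$th pointed copy $(TG,v_i)$ by $(TG',v_i')$ preserves the value, with the other $r-1$ pointed graphs fixed.

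As a function of the $i$th pointed graph, $F$ is a node invariant. A $\sigma$-reader computes it by simulating the given reader and processing the edges of the fixed graphs at the start of each scan. Its memory is $S(n+d)$ for a constant $d$, so it is sublogarithmic. The case $r=1$ applies. ∎

**Proof of Theorem 6.** Let $TG$ be the graph containing $v$. Let $F$ be the node invariant that tests whether a node has the colour $\chi^\sigma(v)$. It separates $v$ from $v'$.

Let $A_j^-$ and $A_j$ be the finite sets of values that $\chi_j^-$ and $\chi_j$ take on $TG$. Let $\Delta$ be the largest degree in a snapshot of $TG$. During scan $j$, the reader collects for each input node $x$ the multiset $\{\!\{\chi_j^-(y)\mid y\in\mathcal N_{s_j}(x)\}\!\}$. It replaces this multiset by a failure symbol as soon as it has more than $\Delta$ elements or an element outside $A_j^-$. The records of all $R$ scans take $O(1)$ bits per node.

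We check by induction on $j$ that the records and colourings tell whether $\chi_j(x)\in A_j$, and give the value if so. This is trivial for $j=0$. Membership $\chi_j^-(y)\in A_j^-$ requires $\chi_{j-1}(y)\in A_{j-1}$, so scan $j$ can be carried out as described. Membership $\chi_j(x)\in A_j$ requires $\chi_j^-(x)\in A_j^-$ and a multiset that has not failed, and in that case the value is known. The case $j=R$ gives $F$. ∎

## Proof Details for Relative Expressiveness of Reading Schedules

We compute $\gamma$ and $\lambda$ on history graphs, so $\gamma_i^0=(c_1,\dots,c_i)$ and $\lambda^0=(c_1,\dots,c_m)$. On colour-persistent graphs, these carry the same information as the original colours, because only values with the same time index are compared.

One colouring *determines* another if any two nodes that agree in the first also agree in the second, even when they lie in different graphs. Note that $\chi_j$ determines $\chi_h$, $\chi_h^-$ and $c_{s_h}$ for $1\le h\le j$.

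**Proof of Theorem 9.** By Fact 1 and Theorems 5 and 6, it suffices to show that two nodes agree in all $\gamma_m^\ell$ exactly when they agree in $\chi^\sigma$ for all forward $\sigma$.

For $h\le i$, the colouring $\gamma_i^\ell$ determines $\gamma_h^\ell$. This holds for $\ell=0$ because colours are histories. It passes from $\ell-1$ to $\ell$ because the multisets in $\gamma_h^\ell(v)$ are among those in $\gamma_i^\ell(v)$.

Let $\sigma$ be forward. We show by induction on $j$ that $\gamma_{s_j}^j$ determines $\chi_j$. The colouring $\gamma_{s_j}^{j-1}$ determines $c_{s_j}$. It also determines $\chi_{j-1}$: trivially for $j=1$, and otherwise through $\gamma_{s_{j-1}}^{j-1}$. So it determines $\chi_j^-$, and consequently $\gamma_{s_j}^j$ determines $\chi_j$. Thus $\gamma_m^R$ determines $\chi^\sigma$.

Conversely, take $\sigma=1^L2^L\cdots m^L$ with $L\ge1$, and write $j=(i-1)L+\ell$ with $\ell\in[L]$. We show by induction on $j$ that $\chi_j^-$ determines $\gamma_i^{\ell-1}$ and that $\chi_j$ determines $\gamma_i^\ell$.

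For $\ell=1$, the first claim holds because $\chi_j^-$ determines $c_1,\dots,c_i$. For $\ell>1$, it follows from the second claim for $j-1$. Next, for every $h\le i$, the value $\chi_j(v)$ determines $\chi_{(h-1)L+\ell}(v)$. By the first claim at that index, it determines the multiset of $\gamma_h^{\ell-1}$-values on $\mathcal N_h(v)$. This proves the second claim. Hence $\chi^\sigma$ determines $\gamma_m^L$. ∎

**Proof of Theorem 10.** As above, it suffices to compare the refinements. For any schedule, induction on $j$ shows that $\lambda^{j-1}$ determines $\chi_j^-$ and that $\lambda^j$ determines $\chi_j$.

Conversely, take $\sigma=(1,\dots,m)^{L+1}$. After the first sweep, $\chi_m$ determines $\lambda^0$. Suppose that $\chi_{\ell m}$ determines $\lambda^{\ell-1}$, where $1\le\ell\le L$. For each $h\in[m]$, the value $\chi_{\ell m+h}(v)$ then determines the multiset of $\lambda^{\ell-1}$-values on $\mathcal N_h(v)$. So $\chi_{(\ell+1)m}$ determines $\lambda^\ell$. Hence $\chi^\sigma$ determines $\lambda^L$. ∎

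## Proof Details for the Memory Threshold

**Proof of Theorem 12.** On the restricted inputs, each $\chi_j^-$ and $\chi_j$ takes finitely many values. Use these sets of values as $A_j^-$ and $A_j$ in the proof of Theorem 6, with $\Delta$ the degree bound. The resulting reader recovers $\chi^\sigma$ at every node with $O(n)$ bits, and so computes any function of these colours.

Suppose that $F$ is not such a function. The proofs of Theorems 5 and 8 run the reader only on disjoint unions of isolated nodes and lifts of the given graphs. These inputs obey the degree bound, and the isolated nodes can be given an allowed colour. The lower bound $\Omega(n\log n)$ therefore holds within the restricted class.

For the matching upper bound, store all edges scanned, using $O(n\log n)$ bits. Answer a query by simulating any $\sigma$-reader for $F$ on the stored lists. ∎
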